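\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Sharp Threshold for the Temporal Aggregation of Persistent GARCH(1,1) Models with Symmetric Infinite-Variance Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\begin{center}\textbf{Abstract}\end{center}
{\small We observe $n$ sums of $k\geq2$ consecutive returns of a persistent GARCH(1,1) process. Its shocks have a smooth symmetric density with Pareto-type tails of index $\alpha\in(0,2)$. Let $\Delta$ be the length of an observation period, measured on the time scale of the volatility. When $\Delta\to0$, we prove that the observations follow, asymptotically in total variation, a GARCH(1,1) model whose innovations are sums of $k$ shocks if and only if
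$n\Delta^{2-\alpha/2}\{\log(1/\Delta)\}^{1-\alpha/2}\to0$.
The result is uniform in $k$ and does not require stationarity. When this quantity tends to infinity, the observations are asymptotically singular to every GARCH(1,1) model whose rescaled parameters lie in a given compact set, whatever its innovation law. We deduce a necessary and sufficient condition for the GARCH model with stable innovations to describe the aggregated returns.}
\end{quote}

\section{Introduction}

The GARCH model of Engle (1982) and Bollerslev (1986) is fitted to returns of all frequencies. Its likelihood and its Value-at-Risk formulas rest on the assumption that the innovations are independent and identically distributed (iid). Drost and Nijman (1993) showed that this assumption does not survive temporal aggregation. They introduced the larger class of weak GARCH processes, which is closed under aggregation. That class is defined through linear projections, so it determines neither a likelihood nor a conditional quantile, and it is not available when the variance is infinite.

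For heavy-tailed data, GARCH models with stable innovations were used by Liu and Brorsen (1995), and their likelihood theory was studied by Lepage (2012) and by Tao, Gong and Li (2024). Lepage motivates the stable likelihood by writing the innovation of each period as a normalized sum of many shocks, taken in the domain of attraction of a stable law. This construction supposes that the volatility waits until the end of the period before it reacts. If it reacts to each shock, the next volatility depends on the sum of the squares of unobserved returns, whereas the fitted model uses the square of their sum. The model with summed innovations is then misspecified, even if the shocks are exactly stable.

We determine how many observations are needed to see this misspecification. We consider a GARCH(1,1) process whose shocks have a smooth symmetric density of order $|x|^{-1-\alpha}$ at infinity, with $0<\alpha<2$. Its returns are summed over periods of $k\geq2$ steps. The volatility is persistent: it evolves over about $1/\Delta$ periods, and $\Delta\to0$. For a sample of $n$ periods, put
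\begin{equation}\label{eq:lambda}
\lambda=n\,\Delta^{2-\alpha/2}\{\log(1/\Delta)\}^{1-\alpha/2}.
\end{equation}
If $\lambda\to0$, the total variation distance between the law of the sample and the GARCH model with summed innovations tends to zero (Theorem~\ref{thm:upper}). If $\lambda$ stays away from zero, so does the distance to any GARCH(1,1) model with rescaled parameters in a compact set and arbitrary iid innovations. That distance tends to one if $\lambda\to\infty$ (Theorem~\ref{thm:lower}). Under these assumptions, GARCH with iid innovations is therefore closed under aggregation over a number of volatility cycles that grows without bound, and we obtain the exact order of this number.

The threshold has a simple explanation. With infinite variance, a large return is usually due to one shock, and the square of the sum is then close to the sum of the squares. The exceptions are periods with two large shocks. If their product is $x$, the GARCH recursion makes a relative error of order $x$, which lasts about $1/\Delta$ periods. At a known date, this error could be detected as soon as $x$ exceeds $\sqrt\Delta$. But the observed return does not reveal that it contains two shocks. The date has to be searched for, and $x$ must exceed $\sqrt{\Delta\log(1/\Delta)}$. The expected number of such periods is of order $\lambda$. Most of our work consists in showing that all the other errors are invisible, although there are many of them.

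The closest results compare GARCH with its continuous-time limits on a fixed time interval. Wang (2002) proved that GARCH is not statistically equivalent to the diffusion limit of Nelson (1990), unless the limiting volatility is deterministic. Maller, M\"uller and Szimayer (2008) conjectured that equivalence holds for the COGARCH process of Kl\"uppelberg, Lindner and Maller (2004). Buchmann and M\"uller (2012) studied the compound Poisson case, where the answer depends on whether the volatility is observed. Cl\'ement (2023) obtained total variation rates for the Euler scheme of a scalar equation driven by a locally stable process. In her setting the whole state is observed, whereas here the volatility is hidden, the horizon grows and errors accumulate. To our knowledge, no threshold for the aggregation of GARCH models in total variation has been published. The logarithmic cost of an unknown location is familiar from sparse detection (Ingster, 1997; Donoho and Jin, 2004).

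Section 2 gives the assumption on the shocks and its first consequences. Section 3 introduces the two models and states the main theorems. Section 4 treats the model with stable innovations and the continuous-time limit. All proofs are in Section 5.

\section{Properties of the shocks}

Let $(\xi_j)_{j\geq1}$ be iid with density $p$. We make the following assumption.
\begin{itemize}
\item[\textbf{A1}] The density $p$ is even and continuously differentiable. For some $\alpha\in(0,2)$ and $K\geq1$,
\[
K^{-1}\leq(1+|x|)^{1+\alpha}p(x)\leq K,\qquad |xp'(x)|\leq Kp(x),\qquad x\in\R .
\]
\end{itemize}
The symmetric $\alpha$-stable laws satisfy \textbf{A1}. So does the Student law with $\alpha$ degrees of freedom, which is used in the simulations of Lepage (2012).

For an integer $k\geq2$ and for $0<\Delta\leq1/2$, we write
\[
h=\frac\Delta k,\qquad z_j=h^{1/\alpha}\xi_j,\qquad y_j=\frac{z_j^2}{1+z_j^2},\qquad \delta=1-\frac\alpha2,\qquad L=\log\frac1\Delta .
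\]
Thus $\lambda=n\Delta^{1+\delta}L^\delta$. Let $f$ be the density of $\eta=z_1+\dots+z_k$.

\begin{propo}\label{prop:shocks}
Under \textbf{A1}, the following bounds hold for small $\Delta$, with positive constants that do not depend on $k$ or $\Delta$.
\begin{itemize}
\item[(i)] $Ey_1^\beta\leq C_\beta h$ for $\beta>\alpha/2$, and $\PP[|z_1|>1]\geq ch$.
\item[(ii)] $E\min(y_1y_2,x)\leq Ch^2x^\delta\log(1/x)$ for $0<x\leq1/2$. For $\sqrt\Delta\leq x\leq1/4$,
\[
\PP\big[|z_1|\leq1,\ |z_2|\leq1,\ |z_1z_2|\geq x\big]\geq ch^2x^{-\alpha}\log(1/x).
\]
\item[(iii)] $\PP[|z_1+\dots+z_j|>x]+\PP[z_1^2+\dots+z_j^2>x^2]\leq Cjhx^{-\alpha}$ for $j\geq1$ and $x>0$.
\item[(iv)] $f(x)\geq c\Delta|x|^{-1-\alpha}$ for $|x|\geq\sqrt\Delta$.
\end{itemize}
\end{propo}

We denote by $d(P,Q)=\sup_A|P(A)-Q(A)|$ the total variation distance. The Hellinger distance is defined by $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2\leq d\leq\sqrt2H$. We also write $H$ for the distance between two densities, or between the laws of two random variables.

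\section{Aggregation of a GARCH model with heavy-tailed shocks}

The data are generated by the GARCH(1,1) model
\begin{equation}\label{eq:fine}
\left\{\begin{aligned}
x_j&=s_jz_j,\\
s_{j+1}^2&=\omega(1-e^{-\kappa h})+ax_j^2+e^{-\kappa h}s_j^2,\qquad s_1^2=v.
\end{aligned}\right.
\end{equation}
Its parameter $\theta=(\omega,\kappa,a,v)$ satisfies the following assumption.
\begin{itemize}
\item[\textbf{A2}] $\theta$ belongs to a fixed compact set $\Theta\subset(0,\infty)^4$.
\end{itemize}
We only observe the sums
\[
\epsilon_t=x_{(t-1)k+1}+\dots+x_{tk},\qquad t=1,\dots,n,
\]
and we denote their joint law by $P_n$.

The model to be compared with $P_n$ is
\begin{equation}\label{eq:coarse}
\left\{\begin{aligned}
\epsilon_t&=\sigma_t\eta_t,\\
\sigma_{t+1}^2&=\omega(1-e^{-\kappa\Delta})+a\epsilon_t^2+e^{-\kappa\Delta}\sigma_t^2,\qquad\sigma_1^2=v,
\end{aligned}\right.
\end{equation}
where the $\eta_t$ are independent copies of $\eta$. We denote the law of its first $n$ returns by $Q_n$. Since $\eta=\Delta^{1/\alpha}k^{-1/\alpha}(\xi_1+\dots+\xi_k)$, this is a model with summed innovations as in Lepage (2012). In his normalization, its ARCH coefficient is $a\Delta^{2/\alpha}$ and its GARCH coefficient is $e^{-\kappa\Delta}$.

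\begin{theo}\label{thm:upper}
Under \textbf{A1}--\textbf{A2}, there exist $C,c>0$, depending only on $\alpha$, $K$ and $\Theta$, such that for all $k\geq2$, $n\geq1$ and $0<\Delta\leq1/2$,
\[
H^2(P_n,Q_n)\leq C(\lambda+\Delta^c).
\]
\end{theo}

For the converse we allow many competitors. Let $\mathcal Q_n$ be the set of laws of $(\epsilon_1,\dots,\epsilon_n)$ obtained from \eqref{eq:coarse} with any parameter $\theta'\in\Theta$ and any iid sequence of real innovations.

\begin{theo}\label{thm:lower}
Assume \textbf{A1}--\textbf{A2}, and consider any sequence of values of $(\Delta,k,n,\theta)$ with $\Delta\to0$ and $k\geq2$. Then
\begin{align*}
\liminf\lambda>0\quad&\Longrightarrow\quad\liminf\ \inf_{Q'\in\mathcal Q_n}d(P_n,Q')>0,\\
\lambda\to\infty\quad&\Longrightarrow\quad\inf_{Q'\in\mathcal Q_n}d(P_n,Q')\to1.
\end{align*}
\end{theo}

Since $Q_n\in\mathcal Q_n$, the two theorems show that, when $\Delta\to0$,
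\[
d(P_n,Q_n)\to0\quad\Longleftrightarrow\quad\inf_{Q'\in\mathcal Q_n}d(P_n,Q')\to0\quad\Longleftrightarrow\quad\lambda\to0 .
\]

\begin{rem}
The bound of Theorem~\ref{thm:upper} is uniform over $\Theta$ and over all densities that satisfy \textbf{A1} with the same $\alpha$ and $K$. When $\Delta\to0$ and $\lambda\to0$, the two semiparametric experiments are thus asymptotically equivalent in Le Cam's sense, without any transformation of the data. Every estimator, test or Value-at-Risk forecast has the same law in both models, up to $o(1)$. This includes the stable pseudo maximum likelihood estimator.
\end{rem}

\begin{rem}
The Lyapunov exponent of \eqref{eq:fine} is $-\kappa h+E\log(1+ae^{\kappa h}z_1^2)$, and both terms are of order $h$. Our scaling is therefore that of the boundary of the stationarity zone when the GARCH coefficient is close to one. The exponent may have either sign in the theorems.
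\end{rem}

\begin{rem}
The admissible time span $n\Delta$ is $o\{(\Delta L)^{-\delta}\}$, whatever the value of $k$. It grows slowly when $\alpha$ is close to two. Theorem~\ref{thm:lower} says that the model can be rejected beyond this span. It does not say that a particular estimator fails there. Skewed shocks, higher orders and a fixed $\Delta$ are not covered.
\end{rem}

\section{When the innovation is approximated by a stable distribution}

We now place the shocks in a domain of normal attraction.
\begin{itemize}
\item[\textbf{A3}] $x^{1+\alpha}p(x)$ has a limit when $x\to+\infty$.
\end{itemize}
Let $f_k^*$ be the density of $k^{-1/\alpha}(\xi_1+\dots+\xi_k)$. Under \textbf{A1} and \textbf{A3}, it converges to a symmetric stable density $f_\infty^*$, and $H(f_k^*,f_\infty^*)\to0$. This follows from the local limit theorem (Gnedenko and Kolmogorov, 1968, \S46) and Scheff\'e's lemma. Let $Q_n^S$ be the law given by \eqref{eq:coarse} when $\Delta^{-1/\alpha}\eta_t$ has density $f_\infty^*$. The likelihood of $Q_n^S$ is the usual stable GARCH likelihood.

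\begin{theo}\label{thm:stable}
Assume \textbf{A1}--\textbf{A3}. Along any sequence with $\Delta\to0$ and $k\geq2$, we have $d(P_n,Q_n^S)\to0$ if and only if
\[
\lambda\to0\qquad\text{and}\qquad nH^2(f_k^*,f_\infty^*)\to0 .
\]
\end{theo}

The second condition measures the error in the generalized central limit theorem, and it holds when $k$ is large enough. The first condition comes from the feedback inside the periods. It is not weakened by increasing $k$, and it remains when the shocks are exactly stable.

The uniformity in $k$ also gives the threshold in continuous time. Let $\Lambda$ be a symmetric $\alpha$-stable L\'evy process with $\alpha<2$, and consider the COGARCH process
\begin{equation}\label{eq:cogarch}
dX(t)=s(t-)\,d\Lambda(t),\qquad ds^2(t)=\kappa\{\omega-s^2(t)\}\,dt+as^2(t-)\,d[\Lambda](t),\qquad s^2(0)=v .
\end{equation}

\begin{theo}\label{thm:cogarch}
Assume \textbf{A2}. Theorems~\ref{thm:upper} and~\ref{thm:lower} remain true when $P_n$ is the law of the increments $X(t\Delta)-X((t-1)\Delta)$, $t=1,\dots,n$, and $\eta$ is distributed as $\Lambda(\Delta)$.
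\end{theo}

\section{Proofs}

The constants $C$ and $c$ are positive and may change at each occurrence. Unless otherwise stated, they depend only on $\alpha$, $K$ and $\Theta$. We may suppose that $\Delta$ is small, since Theorem~\ref{thm:upper} is otherwise trivial. We write $b=e^{-\kappa h}$ and $B=b^k=e^{-\kappa\Delta}$.

\subsection{Proof of Proposition~\ref{prop:shocks}}

The density $p_h$ of $z_1$ lies between two constant multiples of $h(h^{1/\alpha}+|x|)^{-1-\alpha}$. This gives (i). It also gives $E\min(uy_2,x)\leq Ch\min(u,u^{\alpha/2}x^\delta)$ for $0<u\leq1$. Taking $u=y_1$ and integrating, we obtain the first part of (ii). For the second part, integrate over $2x\leq|z_1|\leq1$ and $x\leq|z_1z_2|\leq2x$.

For (iii), truncate the shocks at $x$ and use symmetry, together with $\PP[|z_1|>x]\leq Chx^{-\alpha}$ and $Ez_1^2\ind_{|z_1|\leq x}\leq Chx^{2-\alpha}$.

For (iv), let $\eta^{(j)}=\eta-z_j$. Distinguishing the index of the largest shock, we have
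\[
f(x)\geq\sum_{j=1}^kE\Big[p_h(x-\eta^{(j)})\ind\big\{|\eta^{(j)}|\leq|x|/2,\ \max_{i\neq j}|z_i|<|x|/2\big\}\Big].
\]
By (iii), each event has probability at least $1-C\Delta^\delta$. On it the density is at least $ch|x|^{-1-\alpha}$, because $h^{1/\alpha}\leq\sqrt\Delta$. \qed

\subsection{The law of one aggregated return}

Let $\G_t=\sigma(z_j;\ j\leq tk)$, and let $v_t=s_{(t-1)k+1}^2$ be the squared volatility at the beginning of period $t$. By induction, $s_j^2\geq\min(v,\omega)$.

In this subsection we fix $t$, work conditionally on $\G_{t-1}$, and number the shocks and volatilities of period $t$ from $1$ to $k$. Put
\[
V^2=\sum_jz_j^2,\qquad N=\sum_{i\neq j}y_iy_j,\qquad r_j=\frac{s_j}{\sqrt{v_t}},\qquad F=\sum_jz_jr_j=\frac{\epsilon_t}{\sqrt{v_t}} .
\]
We have $EN\leq C\Delta^2$, $r_1=1$ and
\begin{equation}\label{eq:r}
r_{j+1}^2=w+(b+az_j^2)r_j^2,\qquad w=\omega(1-b)/v_t\leq Ch .
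\end{equation}
The variable $F$ has a density, since it is affine in $z_k$ with positive slope.

The volatilities depend only on the moduli $|z_j|$. We denote by $E_*$ the expectation given these moduli. Under $E_*$ the signs are independent and uniform. The function $\psi(x)=-1-xp_h'(x)/p_h(x)$ is even and bounded by $K+1$. Define
\[
\D=\sum_jz_j^2\frac{\partial}{\partial z_j},\qquad\Gamma=\frac1V\sum_jz_j\Big\{\psi(z_j)-1+\frac{2z_j^2}{V^2}\Big\}.
\]
By Khintchine's inequality,
\begin{equation}\label{eq:khin}
E_*\Gamma^8+E_*(\eta/V)^8\leq C .
\end{equation}
This self-normalization makes our bounds uniform in $k$.

The next lemma is an integration by parts with the weights $z_j^2$ of the Malliavin calculus for jump processes (Bichteler, Gravereaux and Jacod, 1987). It uses a primitive of the test function, as in Nourdin and Poly (2013). Call a $C^1$ function $R$ on $\R^k\setminus\{0\}$ \emph{regular} if $R/V$ and all the $z_j\partial_jR/V$ are bounded. These bounds may depend on $k$.

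\begin{lem}\label{lem:ibp}
Let $R$ be regular. Let $\chi\geq0$ be $C^1$, with $\chi$ and all the $z_j\partial_j\chi$ bounded. Put
\[
W=\chi\Big(\frac{|R\Gamma|}V+\frac{|\D R|}{V^2}\Big)+\frac{|R\,\D\chi|}{V^2}.
\]
For any bounded continuous function $\varphi$,
\begin{equation}\label{eq:ibp}
\big|E\chi\{\varphi(\eta+R)-\varphi(\eta)\}\big|\leq2\sup_{0\leq\mu\leq1}E\big[|\varphi(\eta+\mu R)|\,W\big].
\end{equation}
If $\chi=1$, then $H^2(\eta+R,\eta)\leq6EW^2$ and, for any Borel set $A$,
\[
\PP[\eta+R\in A]^{1/4}\leq\PP[\eta\in A]^{1/4}+2\|W\|_4 .
\]
\end{lem}

\begin{proof}
Let $G=\int_\eta^{\eta+R}\varphi=R\int_0^1\varphi(\eta+\mu R)\,d\mu$. Since $\D\eta=V^2$,
\[
\chi\{\varphi(\eta+R)-\varphi(\eta)\}=\frac{\D(\chi G)}{V^2}-\frac{G\,\D\chi}{V^2}-\chi\varphi(\eta+R)\frac{\D R}{V^2}.
\]
The functions $G_j=z_j\chi G/V^2$ and $z_j\partial_jG_j$ are bounded, and $xp_h(x)$ vanishes at infinity. Hence $E[z_j\partial_jG_j]=E[G_j\psi(z_j)]$. Summing over $j$ gives $E[\D(\chi G)/V^2]=E[\chi G\Gamma/V]$, and \eqref{eq:ibp} follows.

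Let $\chi=1$, $|\varphi|\leq1$, $\varepsilon=2\|W\|_2$ and $M=\sup_\mu\|\varphi(\eta+\mu R)\|_2$. Applying \eqref{eq:ibp} to $\varphi^2$ and $\mu R$, we get $M^2\leq\|\varphi(\eta)\|_2^2+\varepsilon M$. Thus $M\leq\|\varphi(\eta)\|_2+\varepsilon$, and
\[
|E\varphi(\eta+R)-E\varphi(\eta)|\leq\varepsilon\{\|\varphi(\eta)\|_2+\varepsilon\}.
\]
By approximation, this holds for every Borel function $\varphi$ with $|\varphi|\leq1$. Let $p_1$ and $p_0$ be densities of $\eta+R$ and $\eta$ with respect to a common measure, and take $\varphi=(p_1-p_0)/(p_1+p_0)$. The quantity $I=\int(p_1-p_0)^2/(p_1+p_0)$ then satisfies $I\leq\varepsilon\sqrt I+\varepsilon^2$. Hence $2H^2\leq I\leq3\varepsilon^2$.

Finally, let $0\leq\varphi\leq1$ and $M'=\sup_\mu E\varphi(\eta+\mu R)$. H\"older's inequality gives $M'\leq E\varphi(\eta)+2\|W\|_4M'^{3/4}$. Dividing by $M'^{3/4}$ and approximating $\ind_A$ proves the last assertion.
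\end{proof}

Taking $R=(\varsigma-1)\eta$ and using \eqref{eq:khin}, we obtain for any $\varsigma>0$
\begin{equation}\label{eq:scale}
H^2(\varsigma\eta,\eta)\leq C(\varsigma-1)^2,\qquad\PP[\varsigma\eta\in A]^{1/4}\leq\PP[\eta\in A]^{1/4}+C|\varsigma-1| .
\end{equation}

\begin{lem}\label{lem:within}
There is a regular function $R_0$, equal to $F-\eta$ on $\{N\leq1/8\}$, such that
\[
E_*\Big[\frac{R_0^2(1+\Gamma^2)}{V^2}+\frac{(\D R_0)^2}{V^4}\Big]\leq C\{\Delta^2+\min(N,1)\}.
\]
Moreover, $H^2(F,\eta)\leq C\Delta^2$.
\end{lem}

\begin{proof}
Let $R_0=\chi_0(N)(F-\eta)$, where $\chi_0$ is smooth, equals one on $[0,1/8]$ and vanishes on $[1/4,\infty)$. We have $|z_j\partial_jN|\leq4y_j\sum_{i\neq j}y_i$, so $|\D\chi_0(N)|\leq CV$.

We now work on $\{N\leq1/4\}$, where at most one shock has modulus one or more. Since $N\geq(\sum_jy_j-\max_jy_j)^2$, the squares of the shocks other than the largest have sum at most one. Put $S_j=\sum_{i<j}z_i^2$. By \eqref{eq:r},
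\[
B\leq r_j^2\leq(1+kw)\prod_{i<j}(1+az_i^2)\leq(1+C\Delta)(1+CS_j).
\]
It follows that $(r_j-1)^2\leq C\{\Delta^2+S_j\min(V^2,1)\}$. We also have $\sum_jz_j^2S_j=\sum_{i<j}z_i^2z_j^2\leq(1+V^2)N$. Therefore
\begin{equation}\label{eq:rsum}
\sum_jz_j^2(r_j-1)^2\leq CV^2(\Delta^2+N),
\end{equation}
and Khintchine's inequality gives $E_*(F-\eta)^4\leq CV^4(\Delta^2+N)^2$.

Next,
\[
\D(F-\eta)=\sum_jz_j^2(r_j-1)+\sum_{i<j}z_iz_jc_{ij},\qquad c_{ij}=z_i\partial_ir_j .
\]
By \eqref{eq:rsum} and the Cauchy--Schwarz inequality, the square of the first sum is at most $CV^4(\Delta^2+N)$. For $i<j$, $r_j^2$ is an affine function of $b+az_i^2$ with nonnegative coefficients. Hence $0\leq c_{ij}\leq Cr_jy_i$. The $c_{ij}$ depend only on the moduli, so the second sum has conditional second moment
\[
\sum_{i<j}z_i^2z_j^2c_{ij}^2\leq C(1+V^2)^2\min(V^4,1)N\leq CV^4N .
\]
With \eqref{eq:khin}, these bounds give the stated inequality. The bounds \eqref{eq:rsum} and $c_{ij}\leq Cr_j$ also show that $R_0$ is regular.

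Finally, $H^2(F,\eta+R_0)\leq\PP[N>1/8]\leq C\Delta^2$, and $H^2(\eta+R_0,\eta)\leq C\Delta^2$ by Lemma~\ref{lem:ibp}.
\end{proof}

We now separate the periods that contain two large shocks. Fix
\[
\gamma=\frac{\min(\alpha,\delta)}{100},\qquad\tau=\Delta^{1+\gamma},\qquad\bar\pi=\Delta^{1+\delta-\gamma}.
\]
A period is called \emph{marked} if $y_iy_j>\tau$ for some $i\neq j$. This event depends only on the moduli of the shocks of the period. Let $\pi$ be its probability. By Proposition~\ref{prop:shocks}(ii), for small $\Delta$,
\begin{equation}\label{eq:pi}
\pi\leq k^2\PP[y_1y_2>\tau/2]\leq\bar\pi,\qquad E[N\mid\text{unmarked}]\leq C\Delta^2\tau^\delta L .
\end{equation}
The next lemma shows that the return of a period hardly reveals whether the period is marked.

\begin{lem}\label{lem:marked}
There is a function $g$, which does not depend on the past, such that $0\leq g\leq C\Delta^{\delta-\gamma}$, $\int gf\leq C\bar\pi$ and, for all $\varsigma>0$ and all Borel sets $A$,
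\[
\PP[\text{marked},\ \varsigma F\in A]\leq\int_Agf+C\bar\pi\big(\Delta^{6\gamma}+|\varsigma-1|\big).
\]
\end{lem}

\begin{proof}
Since $\pi\leq\bar\pi$, we may assume that $1/2\leq\varsigma\leq2$. Let $M$ be the number of pairs $i\neq j$ with $y_iy_j>\tau/2$. Let $\chi=\sum_{i\neq j}\chi_1(y_iy_j/\tau)$, where $\chi_1$ is smooth and nondecreasing, vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. Then $\ind_{\text{marked}}\leq\chi\leq M$ and $|\D\chi|\leq CVM$.

We apply \eqref{eq:ibp} with $R=(\varsigma-1)\eta+\varsigma R_0$, so that $\eta+R=\varsigma F$ on $\{N\leq1/8\}$. By \eqref{eq:khin} and Lemma~\ref{lem:within},
\begin{equation}\label{eq:transfer}
\PP[\text{marked},\ \varsigma F\in A]\leq E[M\ind_A(\eta)]+CE\Big[M\big\{|\varsigma-1|+\Delta+\sqrt{\min(N,1)}\big\}\Big].
\end{equation}
We have $\min(N,1)\leq2y_1y_2+5\sum_{j>2}y_j$, and the last sum has mean at most $C\Delta$. Splitting according to whether $y_1y_2>\sqrt\Delta$, we obtain
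\[
E\big[M\sqrt{\min(N,1)}\big]\leq C\bar\pi\Delta^{1/4}+Ck^2\PP[y_1y_2>\sqrt\Delta]\leq C\bar\pi\Delta^{1/4}+C\Delta^{2-\alpha/4}L\leq C\bar\pi\Delta^{6\gamma}.
\]

It remains to bound $E[M\ind_A(\eta)]\leq2k^2\PP[\mathcal E,\ \eta\in A]$, where $\mathcal E=\{y_1y_2>\tau/2,\ |z_1|\geq|z_2|\}$. On $\mathcal E$ we have $|z_1|\geq\tau_1=(\tau/2)^{1/4}$ and $|z_2|\geq\tau_1^2$. We remove two events from $\mathcal E$.

The first is $\{|\eta-z_1-z_2|>\tau_1\}$. Its probability given $\mathcal E$ is at most $C\Delta\tau_1^{-\alpha}\leq C\Delta^{1/4}$.

The second is $\{|\eta|<\sqrt\Delta\}$. Given $z_2,\dots,z_k$, the event $\mathcal E$ says that $|z_1|$ exceeds a level which is at least $\tau_1$. The conditional density of $z_1$ on $\mathcal E$ is thus at most $C/\tau_1$. Hence the second event has probability at most $C\sqrt\Delta/\tau_1\leq C\Delta^{1/8}$ given $\mathcal E$.

On the remaining event $\mathcal E'$, we have $\sqrt\Delta\leq|\eta|\leq3|z_1|$. Integrating first with respect to $z_1$, we see that the measure $2k^2\PP[\mathcal E',\ \eta\in\cdot\,]$ has a density which vanishes on $|x|<\sqrt\Delta$ and is elsewhere at most
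\[
Ck^2h|x|^{-1-\alpha}\,\PP[|z_2|\geq\tau_1^2]\leq C\Delta^2\tau^{-\alpha/2}|x|^{-1-\alpha}\leq C\Delta^{\delta-\gamma}f(x).
\]
The last step uses Proposition~\ref{prop:shocks}(iv). Define $g$ by writing this density as $gf$. Its mass is at most $2\bar\pi$, and the lemma follows from \eqref{eq:transfer}.
\end{proof}

From now on, $\sigma_t$ is computed from the observed $\epsilon_t$ by the second line of \eqref{eq:coarse}. We put
\[
e_t=\frac{\sigma_t^2}{v_t}-1,\qquad q_t(x)=\frac1{\sigma_t}f\Big(\frac x{\sigma_t}\Big).
\]
Thus $q_t$ is the conditional density of $\epsilon_t$ under $Q_n$. For $\varsigma=\sqrt{v_t}/\sigma_t$, we have $\min(|\varsigma-1|,1)\leq C|e_t|$. Hence $|\varsigma-1|$ may be replaced by $|e_t|$ in \eqref{eq:scale} and in Lemma~\ref{lem:marked}.

\begin{lem}\label{lem:unmarked}
Let $f_t$ be the density of $\epsilon_t$ given $\G_{t-1}$ and given that period $t$ is unmarked. Then
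\[
H^2(f_t,q_t)\leq C(\Delta^{1+\delta+5\gamma}+e_t^2),\qquad\int_{\{f_t>4q_t\}}f_t\leq C(\Delta^{1+\delta+5\gamma}+e_t^4).
\]
\end{lem}

\begin{proof}
Write the density of $F$ as $\phi=(1-\pi)\phi_0+\phi_1$, where $\phi_0$ is its density given that the period is unmarked. We have $(\sqrt\phi-\sqrt{\phi-\phi_1})^2\leq\phi_1^2/\phi$. Where $\phi<f/4$, this is at most $(\sqrt f-\sqrt\phi)^2$. Elsewhere it is at most $8g\phi_1+2(\phi_1-gf)^+$. Lemma~\ref{lem:within} and Lemma~\ref{lem:marked} with $\varsigma=1$ give
\[
H^2(\phi_0,f)\leq C(\pi^2+\Delta^2+\bar\pi\Delta^{\delta-\gamma}+\bar\pi\Delta^{6\gamma})\leq C\Delta^{1+\delta+5\gamma}.
\]
The first assertion now follows from \eqref{eq:scale}.

For the second, let $A=\{f_t>4q_t\}$. By the definition of $H$ and by \eqref{eq:scale},
\[
\Big(\int_Af_t\Big)^{1/4}\leq\Big(\int_Aq_t\Big)^{1/4}+C|e_t|+CH(\phi_0,f)^{1/2}.
\]
Since $\int_Aq_t\leq\frac14\int_Af_t$, the first term on the right can be absorbed on the left.
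\end{proof}

\subsection{The error of the GARCH recursion}

We write $V_t$, $N_t$ and $F_t$ for the variables of period $t$. The expectation $E_*$ is now taken given the moduli of all the shocks.

\begin{lem}\label{lem:filter}
We have $0\leq e_t-u_t\leq C\Delta$, where $u_1=0$ and $u_{t+1}=\rho_tu_t+\zeta_t$. Here $\rho_t$ is a function of the moduli, with
\[
0\leq\rho_t\leq\bar\rho_t=(1+aV_t^2)^{-1}.
\]
Given the moduli, $\zeta_t$ depends only on the signs of period $t$, is centered, and satisfies $E_*\zeta_t^2\leq CN_t$. Moreover,
\begin{equation}\label{eq:start}
\sup_tE\min(1,u_t^2/\Delta)\leq C\Delta^{\delta-\gamma}.
\end{equation}
\end{lem}

\begin{proof}
Number the returns of period $t$ from $1$ to $k$. Then $v_{t+1}=\omega(1-B)+a\sum_jb^{k-j}x_j^2+Bv_t$, so
\[
\sigma_{t+1}^2-v_{t+1}=B(\sigma_t^2-v_t)+a\sum_j(1-b^{k-j})x_j^2+a\sum_{i\neq j}x_ix_j .
\]
Since $1-b^{k-j}\leq(B^{-1}-1)b^{k-j}$, the accumulated contribution of the middle terms to $\sigma_t^2-v_t$ lies between $0$ and $(B^{-1}-1)v_t$. The rest is $v_tu_t$, with
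\[
\rho_t=\frac{Bv_t}{v_{t+1}},\qquad\zeta_t=\frac a{v_{t+1}}\sum_{i\neq j}x_ix_j .
\]
We have $v_{t+1}\geq v_t\prod_j(b+az_j^2)\geq Bv_t(1+aV_t^2)$, which bounds $\rho_t$. We also have $x_j^2\leq Cy_js_{j+1}^2\leq Cy_jv_{t+1}$, which bounds $E_*\zeta_t^2$.

By Proposition~\ref{prop:shocks}(i), $\PP[V_t>1]\geq c\Delta$. Therefore
\begin{equation}\label{eq:contract}
E\bar\rho_t^{\,2\beta}\leq1-c\Delta\qquad\text{for }\alpha/2\leq\beta\leq1 .
\end{equation}
Take $\beta=\alpha/2+\gamma<1$, so that $EN_t^\beta\leq C\Delta^2$. Since $E_*u_t^2\leq C\sum_{m<t}N_m\prod_{m<i<t}\bar\rho_i^{\,2}$ and the periods are independent,
\[
E\min(1,u_t^2/\Delta)\leq\Delta^{-\beta}E(E_*u_t^2)^\beta\leq C\Delta^{2-\beta}\sum_{i\geq0}(1-c\Delta)^i\leq C\Delta^{\delta-\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first give two comparison inequalities that allow hidden variables. The first is a version of the Hellinger chain rule of Jayram (2009).

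\begin{lem}\label{lem:chain}
Let $X_1,\dots,X_n$ be random vectors adapted to a filtration. Let $f_t$ be the density of $X_t$ given the past of this filtration. Let $Q$ be a law with conditional densities $q_t(\,\cdot\mid X_1,\dots,X_{t-1})$. Put $H_t=H(f_t,q_t)$ and $b_t=\int_{\{f_t>4q_t\}}f_t$.
\begin{itemize}
\item[(i)] The law $P$ of $(X_1,\dots,X_n)$ satisfies $H^2(P,Q)\leq10E\sum_tH_t^2$.
\item[(ii)] For all $x,y>0$, with products and sums over any fixed set of indices,
\[
\PP\Big[\prod_t\frac{f_t}{q_t}(X_t)>e^{2x}\Big]\leq e^{-x}+y+\PP\Big[18\sum_tH_t^2>x\Big]+\PP\Big[\sum_tb_t>y\Big].
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $Z_t=\prod_{i\leq t}(q_i/f_i)(X_i)$. Successive conditioning gives
\begin{equation}\label{eq:Z}
E[Z_n\ind_A(X_1,\dots,X_n)]\leq Q(A).
\end{equation}
This remains true if the $q_t$ are not normalized. By Jensen's inequality, $1-H^2(P,Q)\geq E\sqrt{Z_n}$.

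Let $I=E\sum_tH_t^2$ and $\nu=\min\{t:Z_t>4\}\wedge n$. The conditional mean of $\sqrt{Z_t}$ is $\sqrt{Z_{t-1}}(1-H_t^2)$, so $E\sqrt{Z_\nu}\geq1-2I$. Since $EZ_\nu\leq1$, we get $E(\sqrt{Z_\nu}-1)^2\leq4I$. Hence $E[\sqrt{Z_\nu}\ind_{Z_\nu>4}]\leq8I$ and $E\sqrt{Z_n}\geq1-10I$. This proves (i).

For (ii), let $A_t=\{f_t(X_t)>4q_t(X_t)\}$. Stopping before the predictable sum of the $b_t$ exceeds $y$, we obtain $\PP[\bigcup_tA_t]\leq y+\PP[\sum_tb_t>y]$. Next,
\[
\int_{\{f_t\leq4q_t\}}\frac{f_t^2}{q_t}\leq1+\int_{\{f_t\leq4q_t\}}\frac{(f_t-q_t)^2}{q_t}\leq1+18H_t^2 .
\]
Thus $\prod_t(f_t/q_t)(X_t)\ind_{A_t^c}e^{-18H_t^2}$ has mean at most one, and Markov's inequality concludes the proof.
\end{proof}

We may assume that $\lambda\leq1$, so that $n\leq\Delta^{-1-\delta}$. We cut the sample into \emph{stretches} of $\ell=\lceil\Delta^{-1-\delta/2}\rceil$ periods, adding periods to complete the last one. There are at most $2\Delta^{-\delta/2}$ stretches. Note that $\ell\bar\pi\leq2\Delta^{\delta/2-\gamma}$. Put
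\[
c_*=\frac{\gamma\delta}2,\qquad\pi_*=E\min\Big(1,\frac N{\Delta L}\Big).
\]
By Proposition~\ref{prop:shocks}(ii),
\begin{equation}\label{eq:pistar}
\pi_*\leq C\Delta^2(\Delta L)^{\delta-1}L=C\Delta^{1+\delta}L^\delta .
\end{equation}

Fix a stretch, number its periods from $1$ to $\ell$, and condition on all earlier shocks. Let $P$ be the conditional law of its returns. Let $Q$ be the law given by \eqref{eq:coarse} started from the current value $\sigma_1$, and let $U=u_1^2/\Delta$. We shall prove that
\begin{equation}\label{eq:claim}
H^2(P,Q)\leq C\big\{\min(1,U)+\Delta^{\delta/2+c_*}+\ell\pi_*\big\}.
\end{equation}
We may assume that $U\leq1$.

Let $P^{(0)}$ be the law given that the stretch has no mark. For $1\leq m\leq\ell$, let $P^{(m)}$ be the law given that $m$ is its only marked period. Under each of these laws, the periods have independent shocks, and the signs remain independent and uniform given the moduli. Since $\pi=o(\Delta)$, inequality \eqref{eq:contract} remains true for an unmarked period. By \eqref{eq:pi}, the sum of the expectations of $N_t$ over the unmarked periods is at most
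\[
C\ell\Delta^2\tau^\delta L\leq C\Delta^{1+\delta/2+c_*}.
\]
Lemma~\ref{lem:filter} therefore gives, with the convention $N_0=0$,
\begin{equation}\label{eq:energy}
E^{(m)}\Big[\sum_{t=1}^\ell e_t^2\ \Big|\ N_m\Big]\leq C\Big(U+\Delta^{\delta/2+c_*}+\frac{N_m}\Delta\Big).
\end{equation}
Given the moduli, $u_t^2+\sum_{i=t}^\ell E_*\zeta_i^2$ is a nonnegative supermartingale. The maximal inequality yields
\begin{equation}\label{eq:max}
P^{(m)}\Big[\max_te_t^2>\sqrt\Delta\ \Big|\ N_m\Big]\leq C\,\frac{\Delta+N_m}{\sqrt\Delta}.
\end{equation}
For $m\geq1$ we also have $E^{(m)}e_m^2\leq C\Delta$, because $e_m$ involves only the periods before $m$.

\medskip
\emph{Step 1: no mark.} Lemma~\ref{lem:unmarked}, Lemma~\ref{lem:chain}(i) and \eqref{eq:energy} give
\begin{equation}\label{eq:nomark}
H^2(P^{(0)},Q)\leq C(U+\Delta^{\delta/2+c_*}).
\end{equation}

\emph{Step 2: one mark.} Fix $m\geq1$. Let $\tilde f_m$ be $\pi$ times the conditional density of $\epsilon_m$ under $P^{(m)}$, given the earlier shocks. Let $\tilde q_m(x)=g(x/\sigma_m)q_m(x)$, and define
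\[
Z=\frac{\tilde q_m}{\tilde f_m}(\epsilon_m)\prod_{t\neq m}\frac{q_t}{f_t}(\epsilon_t),\qquad\bar Z=2\Delta^{-12\gamma}.
\]
By \eqref{eq:Z}, for any set $A$,
\begin{equation}\label{eq:dom}
\pi P^{(m)}(A)\leq\bar Z\,E_Q[g(\epsilon_m/\sigma_m)\ind_A]+\pi P^{(m)}[Z<1/\bar Z].
\end{equation}
We bound the last term. By Lemma~\ref{lem:marked},
\[
\pi P^{(m)}[\tilde f_m(\epsilon_m)>2\tilde q_m(\epsilon_m)]\leq2E^{(m)}\!\int(\tilde f_m-\tilde q_m)^+\leq C\bar\pi\big(\Delta^{6\gamma}+E^{(m)}|e_m|\big)\leq C\bar\pi\Delta^{6\gamma}.
\]
For the other factors, we use Lemma~\ref{lem:chain}(ii) with $x=6\gamma L$ and $y=\Delta^{6\gamma}$. Choose a small constant $c'>0$, and suppose that $\sum_te_t^2\leq c'L$ and $\max_te_t^2\leq\sqrt\Delta$. Lemma~\ref{lem:unmarked} then gives
\[
18\sum_{t\neq m}H_t^2\leq C(\Delta^{\delta/2}+c'L)\leq x,\qquad\sum_{t\neq m}b_t\leq C(\Delta^{\delta/2}+\sqrt\Delta\,L)\leq y .
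\]
By \eqref{eq:energy} and \eqref{eq:max}, the probability given $N_m$ that one of the two conditions fails is at most
\[
C\Big\{U+\Delta^{6\gamma}+\min\Big(1,\frac{N_m}{\Delta L}\Big)\Big\}.
\]
Averaging over $N_m$, we obtain
\begin{equation}\label{eq:bad}
\pi P^{(m)}[Z<1/\bar Z]\leq C\{\bar\pi(U+\Delta^{6\gamma})+\pi_*\}.
\end{equation}

\emph{Step 3: averaging over the date of the mark.} Let $q$ be the density of $Q$. Write the density of $P$ as $p_0+p_1$, where $p_0$ is the density of $(1-\pi)^\ell P^{(0)}$. Put $G=\sum_{m=1}^\ell g(\epsilon_m/\sigma_m)$. The probability of two or more marks is at most $(\ell\bar\pi)^2$. Summing \eqref{eq:dom} and \eqref{eq:bad} over $m$, we get
\[
\int(p_1-\bar ZGq)^+\leq C(U+\Delta^{\delta/2+c_*}+\ell\pi_*).
\]
Under $Q$, the variables $\epsilon_m/\sigma_m$ are iid with density $f$. The bounds on $g$ give
\[
\bar Z^2E_QG^2\leq C\Delta^{-24\gamma}\{\ell\bar\pi\Delta^{\delta-\gamma}+(\ell\bar\pi)^2\}\leq C\Delta^{\delta-26\gamma}\leq C\Delta^{\delta/2+c_*}.
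\]
Finally, we use the inequalities
\[
|\sqrt{p_0+p_1}-\sqrt q|\leq|\sqrt{p_0}-\sqrt q|+\frac{p_1}{\sqrt{q+p_1}},\qquad
\frac{p_1^2}{q+p_1}\leq2\bar Z^2G^2q+2(p_1-\bar ZGq)^+,
\]
and $\int(\sqrt{p_0}-\sqrt q)^2\leq2(\ell\bar\pi)^2+4H^2(P^{(0)},Q)$. With \eqref{eq:nomark}, they prove \eqref{eq:claim}.

\medskip
\emph{Step 4: summing over the stretches.} We apply Lemma~\ref{lem:chain}(i) to the successive stretches. By \eqref{eq:claim}, \eqref{eq:start} and \eqref{eq:pistar},
\[
H^2(P_n,Q_n)\leq C\big\{\Delta^{-\delta/2}(\Delta^{\delta-\gamma}+\Delta^{\delta/2+c_*})+(n+\ell)\Delta^{1+\delta}L^\delta\big\}\leq C(\Delta^{c_*}+\lambda).\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that $\liminf\lambda>0$. For each term of the sequence, let $Q'\in\mathcal Q_n$ have parameter $\theta'=(\omega',\kappa',a',v')$, volatility $\sigma_t'$ and innovations $\eta_t'$. Discarding observations can only decrease $d$, and $\lambda\to\infty$ when $n=\lfloor\Delta^{-2}\rfloor$. We may therefore assume that $n\leq\Delta^{-2}$. Define
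\[
\varphi(x)=\frac{x^2}{\Delta^{2/\alpha}+x^2},\qquad\mu'=E\varphi(\eta_1'),\qquad\Phi(J)=E\varphi(\eta/\sqrt J)\quad(J>0).
\]
It is enough to prove that every subsequence has a further subsequence along which the conclusions hold. Since $\Delta^{-1/\alpha}\eta$ is tight by Proposition~\ref{prop:shocks}(iii), we may assume that it converges in law. We may also assume that $\mu'\to\mu\in[0,1]$, and that $k$ is constant or tends to infinity.

The limit of $\Delta^{-1/\alpha}\eta$ has a density. This is clear if $k$ is constant. If $k\to\infty$, it follows from the bound $1-E\cos(u\xi_1)\geq c|u|^\alpha$ for small $u$, which makes the limiting characteristic function integrable. Consequently, $\Phi$ decreases from one to zero, uniformly along the sequence. Moreover, $-\Phi'$ is bounded away from zero on each compact subset of $(0,\infty)$. In the rest of this proof, constants may depend on the subsequence.

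\medskip
\emph{The test.} In this proof, let $\ell=\lceil1/\Delta\rceil$. For $0\leq m\leq n-\ell$, put
\[
T_m=\sum_{t=m+1}^{m+\ell}\{\varphi(\epsilon_t/\sigma_t')-\mu'\},\qquad\mathcal R=\Big\{\max_m|T_m|\geq\sqrt{2\ell L}\Big\}.
\]
By Hoeffding's inequality, $Q'(\mathcal R)\leq2n\Delta^4\to0$.

Under $P_n$, let $J_t=\sigma_t'^2/v_t$. By Lemma~\ref{lem:within}, the mean of $\varphi(\epsilon_t/\sigma_t')$ given $\G_{t-1}$ is $\Phi(J_t)+O(\Delta)$. Put $\bar\Phi_m=\ell^{-1}\sum_{t=m+1}^{m+\ell}\Phi(J_t)$. By the Azuma--Hoeffding inequality, with probability tending to one,
\[
\max_m|T_m-\ell(\bar\Phi_m-\mu')|\leq\sqrt{2\ell L}+C .
\]
It is thus enough to bound from below the probability that, for some $m$,
\begin{equation}\label{eq:detect}
|\bar\Phi_m-\mu'|\geq5\sqrt{\Delta L}.
\end{equation}

\emph{Quiet windows.} Call the window $\{m+1,\dots,m+\ell\}$ \emph{quiet} if the sum of $V_t^2+F_t^2$ over it is at most $K_1$. The probability of this event given $\G_m$ tends to one as $K_1\to\infty$, uniformly. Indeed, $\sum_tV_t^2$ is tight by Proposition~\ref{prop:shocks}(iii). When this sum is bounded, so are the $r_j$ by \eqref{eq:r}, and hence so is $E_*\sum_tF_t^2$.

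On a quiet window, the ratios $v_t/v_i$ are bounded above and below. The recursion for $\sigma_t'$ then gives a constant $C_1\geq1$, depending on $K_1$, such that
\begin{equation}\label{eq:quiet}
J_i/C_1\leq J_t\leq C_1(J_i+1)\qquad\text{for }m<i\leq t\leq m+\ell .
\end{equation}

Suppose first that $\mu\in\{0,1\}$. Since $J_1=v'/v$, the average $\bar\Phi_0$ stays away from zero and one whenever the first window is quiet. Letting $K_1\to\infty$, we find that \eqref{eq:detect} holds with probability tending to one. Thus $d(P_n,Q')\to1$.

From now on, $0<\mu<1$, and $K_1$ is fixed so that a window is quiet with conditional probability at least $1/2$. By \eqref{eq:quiet}, on a quiet window either all the $J_t$ are at least one, or all are at most $2C_1$. Choose $K_2\geq2C_1$ such that eventually
\[
\Phi(K_2)\leq\mu/4,\qquad1-\Phi(1/K_2)\leq(1-\mu)/4 .
\]
If the window is quiet and \eqref{eq:detect} fails, then $\bar\Phi_m\geq\mu/2$ and $1-\bar\Phi_m\geq(1-\mu)/2$. In both cases of the alternative,
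\begin{equation}\label{eq:middle}
J_t\in[1/K_2,K_2]\ \text{ for at least }\ \ell\min(\mu,1-\mu)/4\ \text{ dates of the window.}
\end{equation}

\emph{Changing two signs.} Let $x=K_3\sqrt{\Delta L}$, where $K_3>1$ will be chosen below. Call a period \emph{double} if two of its shocks satisfy $|z_i|\leq1$, $|z_j|\leq1$ and $|z_iz_j|\geq x$, while the squares of its other shocks have sum at most $\Delta$. The pair is then unique, because both of its moduli exceed $\sqrt\Delta$. By Proposition~\ref{prop:shocks}(ii)--(iii), a period is double with probability at least
\begin{equation}\label{eq:double}
c\Delta^2x^{-\alpha}\log(1/x)\geq cK_3^{-\alpha}\Delta^{1+\delta}L^\delta .
\end{equation}

Suppose that period $m$ is double and that the next window is quiet. Fix all the moduli, and all the signs except those of $z_i$ and $z_j$. The four remaining configurations are equally likely. They have the same volatilities $s_j$ and the same returns outside period $m$, so the window is quiet in all four.

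For one sign of $z_i$, we have $|\epsilon_m-x_j|\geq|x_i|$. Changing the sign of $z_j$ then changes $\epsilon_m^2$ by at least $4|x_ix_j|\geq cv_mx$. Denote these two configurations by $+$ and $-$, with $\epsilon_m^2$ larger in the first. We have $v_t\leq Cv_m$ on the window, because $V_m^2\leq3$. Therefore, for $m<t\leq m+\ell$,
\[
J_t^+-J_t^-=a'e^{-\kappa'\Delta(t-1-m)}\,\frac{(\epsilon_m^+)^2-(\epsilon_m^-)^2}{v_t}\geq cx .
\]
If \eqref{eq:detect} fails in configuration $-$, then \eqref{eq:middle} and the monotonicity of $\Phi$ give $\bar\Phi_m^--\bar\Phi_m^+\geq cx$, with $c$ independent of $K_3$. Fix $K_3$ so that $cK_3\geq10$. Then \eqref{eq:detect} holds in at least one of the four configurations.

\medskip
\emph{Conclusion.} Divide the sample into groups of $2\ell$ periods. Since $n\Delta\to\infty$, there are at least $n/(4\ell)$ complete groups. In each group, let $m$ be the first double period among the first $\ell$ periods, if there is one. By \eqref{eq:double}, there is one with probability at least $c\ell\Delta^{1+\delta}L^\delta$, independently of the earlier groups.

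The next window is then quiet with conditional probability at least $1/2$. Given this, \eqref{eq:detect} holds with conditional probability at least $1/4$. Hence \eqref{eq:detect} fails in all the groups with probability at most $e^{-c\lambda}$. We obtain
\[
P_n(\mathcal R)\geq1-e^{-c\lambda}-o(1),\qquad Q'(\mathcal R)\to0,
\]
which proves both assertions. \qed

\subsection{Proof of Theorems~\ref{thm:stable} and~\ref{thm:cogarch}}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Under $Q_n$ and $Q_n^S$, the returns are obtained from the innovations by the same bijection. Therefore
\[
1-H^2(Q_n,Q_n^S)=\{1-H^2(f_k^*,f_\infty^*)\}^n,
\]
and $d(Q_n,Q_n^S)\to0$ if and only if $nH^2(f_k^*,f_\infty^*)\to0$. Sufficiency follows from Theorem~\ref{thm:upper}.

Conversely, suppose that $d(P_n,Q_n^S)\to0$. Since $Q_n^S\in\mathcal Q_n$, Theorem~\ref{thm:lower}, applied to subsequences, gives $\lambda\to0$. Then $d(P_n,Q_n)\to0$, and hence $d(Q_n,Q_n^S)\to0$.
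\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cogarch}]
Take $z_j=\Lambda(jh)-\Lambda((j-1)h)$ in \eqref{eq:fine}, and denote the law of the aggregated returns by $P_n^{(k)}$. Assumption \textbf{A1} holds, and $Q_n$ does not depend on $k$.

Fix $\Delta$ and $n$, and let $k\to\infty$. The partial sums of $(z_j,z_j^2)$ converge in law to $(\Lambda,[\Lambda])$. They have independent increments and satisfy the uniform tightness condition for stochastic integrals. Under that condition, solutions of stochastic equations converge with their drivers when the coefficients are continuous and the limiting equation has a unique global solution (Kurtz and Protter, 1991, Theorem 5.4). Thus \eqref{eq:fine} converges to \eqref{eq:cogarch}. The limit has no fixed time of discontinuity, so $P_n^{(k)}$ converges weakly to $P_n$.

The Hellinger distance is lower semicontinuous for weak convergence, so Theorem~\ref{thm:upper} passes to the limit. The set $\mathcal R$ in the proof of Theorem~\ref{thm:lower} is closed and does not depend on $k$. For each term of the sequence, we can therefore choose $k$ such that $P_n(\mathcal R)\geq P_n^{(k)}(\mathcal R)-\Delta$. The lower bounds for $P_n^{(k)}(\mathcal R)$ were proved for an arbitrary sequence of values of $k$, and the result follows.
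\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bichteler, K., Gravereaux, J.-B. and Jacod, J. (1987). \emph{Malliavin Calculus for Processes with Jumps}. Gordon and Breach.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics} 31, 307--327.

Buchmann, B. and M\"uller, G. (2012). Limit experiments of GARCH. \emph{Bernoulli} 18, 64--99.

Cl\'ement, E. (2023). Hellinger and total variation distance in approximating L\'evy driven SDEs. \emph{Annals of Applied Probability} 33. arXiv:2103.09648.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics} 32, 962--994.

Drost, F. C. and Nijman, T. E. (1993). Temporal aggregation of GARCH processes. \emph{Econometrica} 61, 909--927.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.

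Gnedenko, B. V. and Kolmogorov, A. N. (1968). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6, 47--69.

Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. In \emph{APPROX--RANDOM 2009}, Springer.

Kl\"uppelberg, C., Lindner, A. and Maller, R. (2004). A continuous-time GARCH process driven by a L\'evy process: stationarity and second-order behaviour. \emph{Journal of Applied Probability} 41, 601--622.

Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Annals of Probability} 19, 1035--1070.

Lepage, G. (2012). Maximum likelihood estimation for conditionally heteroscedastic models when the innovation process is in the domain of attraction of a stable law. arXiv:1212.6549.

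Liu, S.-M. and Brorsen, B. W. (1995). Maximum likelihood estimation of a GARCH-stable model. \emph{Journal of Applied Econometrics} 10, 273--285.

Maller, R. A., M\"uller, G. and Szimayer, A. (2008). GARCH modelling in continuous time for irregularly spaced time series data. \emph{Bernoulli} 14, 519--542.

Nelson, D. B. (1990). ARCH models as diffusion approximations. \emph{Journal of Econometrics} 45, 7--38.

Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. \emph{Stochastic Processes and their Applications} 123, 651--674.

Tao, Y., Gong, H. and Li, D. (2024). Asymmetric GARCH modelling without moment conditions. arXiv:2410.00574.

Wang, Y. (2002). Asymptotic nonequivalence of GARCH models and diffusions. \emph{Annals of Statistics} 30, 754--783.

\endgroup
\end{document}
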